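# Higher-Order Smoothing of Definable Convex Functions by Infimal Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract** Infimal convolution with a differentiable supercoercive kernel turns every closed proper convex function into a $C^1$ function, but no kernel makes all of them $C^2$. We show that, for tame functions, this barrier disappears when the kernel is adapted to the function. Let a closed proper convex function on $\mathbb R^n$ be semialgebraic, or definable in an o-minimal structure. For every finite $k$ there is a definable supercoercive $C^k$ kernel whose epi-multiples smooth it to class $C^k$, jointly in the variable and the smoothing parameter. Consequently, every definable closed convex set has, in a suitable norm, a distance function that is $C^k$ outside the set. We also obtain $C^k$ epi-smoothing functions for convex-composite functions with definable outer function and $C^k$ inner map. Examples show that definability cannot be omitted and that the kernel must depend on the function.

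**Keywords** Infimal convolution · Smoothing · Higher-order differentiability · O-minimal structure · Minkowski sum · Convex-composite

**Mathematics Subject Classification (2020)** 49J52 · 90C25 · 52A41 · 14P10 · 03C64

## 1 Introduction

Since Moreau [15], a standard way to smooth a closed proper convex function $f$ has been to form

$$
(f\#\omega_\lambda)(x)=\inf_u\Big\{f(u)+\lambda\,\omega\Big(\frac{x-u}{\lambda}\Big)\Big\}\qquad(\lambda>0)
$$

with a differentiable supercoercive convex kernel $\omega$. This operation respects much more structure than a general approximation does. It adds $\lambda\omega^*$ to the conjugate, and the gradients it produces are subgradients of $f$. If $\omega$ attains its minimum $0$ only at the origin, it also preserves minimizers and converges monotonically. We refer to Strömberg [20], Beck and Teboulle [2], and Burke and Hoheisel [6].

Its weakness is the low order of smoothness. Burke and Hoheisel characterize the kernels that always yield $C^1$ epi-convergent approximations, and show that a Lipschitz gradient passes from $\omega$ to $f\#\omega_\lambda$. They then ask whether a smoother kernel gives more, and observe that the Moreau envelope of an indicator function need not be $C^2$ [6, Proposition 3.11 to Example 3.13]. The same ceiling is familiar for Minkowski sums [10, 12]. Smoothness can be lost even when both summands are smooth: Kiselman [9] and Boman [5] showed this in the plane; see also [3]. Convex functions do have analytic convex approximations [1], but these are not constructed as infimal convolutions. Entropy terms give $C^\infty$ smoothings of some support functions [16] by keeping the dual variable away from the boundary of $\operatorname{dom}f^*$. They do not treat singularities of $f^*$ inside its domain.

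We ask instead whether a kernel *chosen for $f$* can do better. For the indicator of a Euclidean ball, the kernel $\|x\|^{2m}$ gives class $C^{2m-1}$. For the indicator of a square it does not even give $C^2$, whereas $x_1^{2m}+x_2^{2m}$ again gives $C^{2m-1}$. The kernel has to be flat at the slopes where $f^*$ is singular, and in the right directions.

Our main result, Theorem 4.3, says that this can always be arranged for tame functions:

> *If $f$ is closed, proper, convex and definable in an o-minimal structure, and $k$ is finite, then there is a definable $C^k$ kernel $\omega$ such that $(x,\lambda)\mapsto(f\#\omega_\lambda)(x)$ is $C^k$ on $\mathbb R^n\times(0,\infty)$.*

The dimension is arbitrary and $f$ may take the value $+\infty$. The theorem covers piecewise linear-quadratic functions, indicators of spectrahedra and all other semialgebraic closed proper convex functions, as well as those built with exponentials and logarithms. We know of no earlier result of this generality, even for $k=2$.

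The proof constructs $\omega^*$ in $n$ steps, each lowering the dimension of the set of slopes at which smoothness is not yet known. Gaining derivatives by flattening along singular sets is the idea behind Yomdin–Gromov parametrizations [8, 18] and Pawłucki's strict $C^p$-triangulations [17]. Here the flattening map must be the gradient of one convex function, so it cannot be assembled cell by cell. We use a scale-invariant estimate, in the spirit of Lipschitz stratifications [14], that survives each step up to a small loss in the exponent.

Section 2 collects background material, and Section 3 develops the estimates for definable sets. The kernel is constructed in Section 4. Section 5 shows what cannot be improved, Section 6 treats distance functions and convex-composite functions, and Section 7 lists open questions.

*Notation:* For a closed set $Z$ we put $d_Z:=\min\{1,\operatorname{dist}(\cdot,Z)\}$, with $d_\emptyset\equiv1$. The $l$-th derivative is written $D^l$. For quantities attached to a point $y\in\mathbb R^n$, and possibly to further variables, $A\lesssim B$ means $A\le CB$, where $C$ depends only on the fixed data and on a bound for $\|y\|$. In Sections 3 and 4, error terms $O(\cdot)$ have the same uniformity. A set $Z$ is *symmetric* if $Z=-Z$.

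## 2 Preliminaries

Let $\Gamma$ be the class of proper, lower semicontinuous convex functions on $\mathbb R^n$, and let $\delta_X$ be the indicator function of $X$. A *kernel* is a differentiable $\omega\in\Gamma$ with $\omega(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. We write $\omega_\lambda:=\lambda\omega(\cdot/\lambda)$. For a kernel $\omega$ and $f\in\Gamma$, the conjugate $\omega^*$ is finite, the infimum defining $f\#\omega_\lambda$ is attained, and

$$
f\#\omega_\lambda=(f^*+\lambda\omega^*)^*; \tag{1}
$$

see [6, Lemma 3.5 and Proposition 3.6]. By Minty's parametrization, $\operatorname{gph}\partial F$ is homeomorphic to $\mathbb R^n$ for every $F\in\Gamma$ [19, Theorems 12.15 and 12.17].

Throughout, *definable* refers to a fixed o-minimal structure on the real field. The reader may take it to mean semialgebraic. We use the following standard facts [7].

- Sets described by first-order formulas in definable data are definable. This includes conjugates, subdifferentials and derivatives.
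- Definable families of nonempty sets have definable selections.
- For every finite $K$, definable sets decompose into finitely many $C^K$ cells on which given definable functions are $C^K$.
- Taking the closure of a definable set does not raise its dimension.

We call $Y\subset\mathbb R^j$ *small* if it is closed, definable and of dimension less than $j$. For $j=0$ this means $Y=\emptyset$.

A definable $C^1$ function is $C^2$ off a small set. Inequalities for its Hessian are asserted only at points near which it is $C^2$. In each direction, a dense family of lines meets a small set in finitely many points. By continuity, a lower bound for a second directional derivative on an open set can therefore be integrated along every segment in that set with that direction.

**Lemma 2.1** *Let $c:\mathbb R^n\to[0,\infty)$ be definable and locally bounded, and let $K\ge2$. Then there are even definable $C^K$ functions $M,Q$ with $M\ge c$ and $\nabla^2Q\succeq cI$.*

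*Proof* The function $m(\sigma):=\sigma+\sup_{\|y\|^2\le\sigma}c(y)$ is definable and increasing, and it is $C^K$ for large $\sigma$. There, $\theta(\sigma):=\sigma m(\sigma)$ satisfies $\theta'\ge m\to\infty$, so the definable function $\theta'$ is eventually increasing. Hence $m(\|y\|^2)$ and $\theta(\|y\|^2)$ have the required properties outside a ball. Cut them off inside a larger ball with a radial semialgebraic $C^K$ function. Then add a large constant to the first and a large multiple of $\|y\|^2$ to the second. □

## 3 Sections, Sheets, and Regularized Distances

The first lemma goes back to Gromov [8] and is used in this form by Kurdyka and Pawłucki [13].

**Lemma 3.1** *Let $a$ be a $C^{K+1}$ function with $|a|\le1$ on the open ball of radius $\sigma$ around $t\in\mathbb R^j$. Suppose that none of its partial derivatives of order at most $K+1$ changes sign. Then $\|D^la(t)\|\le C\sigma^{-l}$ for $l\le K$, where $C=C(j,K)$.*

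*Proof* If $|b|\le A$ on a ball of radius $\sigma$ and $b$ is convex or concave in $t_i$, then $|\partial_ib|\le4A/\sigma$ on the concentric ball of radius $\sigma/2$. Apply this $l$ times. □

Let $E\subset\mathbb R^j\times\mathbb R^m$, and let $p\in E$ have first component $t$. A *section of $E$ through $p$* is a $C^K$ map $\gamma$ from a neighborhood of $t$ into $E$ whose first component is the identity and which satisfies $\gamma(t)=p$.

The next result provides a slowly varying section through every point that does not lie above one small set. The device of selecting a nearly worst point in each fiber comes from the proofs of the Yomdin–Gromov theorem [8, 18].

**Proposition 3.2** *Let $E\subset\mathbb R^j\times\mathbb R^m$ be definable, let finitely many definable functions $a_i:E\to\mathbb R$ be given, and let $K\ge1$. There are a small set $Y\subset\mathbb R^j$ and a constant $C$ with the following property. Through every $p\in E$ with first component $t\notin Y$ there is a section $\gamma$ such that all $a_i\circ\gamma$ are $C^K$ and*

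$$
\|D^l(a_i\circ\gamma)(t)\|\le C\,(1+|a_i(p)|)^{2K+1}\,d_Y(t)^{-l}\qquad(1\le l\le K). \tag{2}
$$

*Proof* Replace $E$ by the graph of $(a_i)$, and apply $a\mapsto a/\sqrt{1+a^2}$ to each coordinate other than $t$. The first $K$ derivatives of the inverse of this map are bounded by a multiple of $(1+|a|)^{2K+1}$. It thus suffices to treat $E\subset\mathbb R^j\times(-1,1)^m$ and to find sections with $\|D^l\gamma(t)\|\le Cd_Y(t)^{-l}$.

Decompose $E$ into $C^K$ cells. Those whose projection to $\mathbb R^j$ is not open lie above a small set. So we may assume that $E$ is the image of $U\times(0,1)^{m'}$, with $U$ open, under a definable $C^K$ diffeomorphism that preserves $t$. Put

$$
\nu(p):=\inf_\gamma\max_{1\le l\le K}\|D^l\gamma(t)\|^{1/l},
$$

where $\gamma$ ranges over the sections through $p$. It is enough to consider sections that are polynomials of degree at most $K$ in the product coordinates. Hence $\nu$ is finite and definable. Let $\bar\nu(t)$ be its supremum over the fiber above $t$.

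Suppose that $\bar\nu=\infty$ on a ball $B$. Choose definably a point $\gamma(t,\sigma)$ above $t$ with $\nu(\gamma(t,\sigma))>1/\sigma$, for $(t,\sigma)\in B\times(0,1)$. By cell decomposition there are a ball $B'\subset B$ and $\sigma_0>0$ such that $\gamma$ is $C^{K+1}$ on $B'\times(0,\sigma_0)$ and the partial derivatives of its components do not change sign there. Lemma 3.1 bounds the derivatives of the sections $\gamma(\cdot,\sigma)$ at the center of $B'$, uniformly in $\sigma$. This is a contradiction.

Thus $\bar\nu$ is finite off a small set. There, choose definably $\gamma(t)$ above $t$ with $\nu(\gamma(t))\ge\bar\nu(t)-1$. Take a small set $Y\supset\operatorname{bd}U$ such that, on $U\setminus Y$, the map $\gamma$ is defined and $C^{K+1}$ and its partial derivatives have locally constant signs. By Lemma 3.1,

$$
\bar\nu(t)\le1+\nu(\gamma(t))\le C/d_Y(t)\qquad(t\in U\setminus Y).
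$$

This proves the assertion. □

For $m=0$, inequality (2) simply bounds the derivatives of definable functions of $t$.

Now let $Z\subset\mathbb R^n$ be closed and definable with $\dim Z\le j<n$. A *sheet* of $Z$ is a definable set $S$, open in $Z$, of the following form. After a permutation of coordinates, written $y=(t,z)\in\mathbb R^j\times\mathbb R^{n-j}$, it is the graph of a $C^1$ map $\zeta$ with bounded derivative on an open set $U\subset\mathbb R^j$. We always use these coordinates when discussing $S$. Vectors with zero $t$-component are *vertical*, and we put

$$
\eta_S(y):=z-\zeta(t)\qquad(t\in U).
$$

Let $Y\supset\operatorname{bd}U$ be closed, and let $Z'$ be a closed set containing $\operatorname{cl}S\setminus S$ and the points of $S$ above $Y$. Lifting the segment from $t$ to a nearest point of $Y$ gives

$$
d_{Z'}(t,\zeta(t))\le(1+\sup\|D\zeta\|)\,d_Y(t)\qquad(t\in U). \tag{3}
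$$

A function $a$ on $\mathbb R^n\setminus Z$ is *$Z$-regular of order $K$* if it is definable and $C^K$, and $\|D^la\|\lesssim d_Z^{1-l}$ for $1\le l\le K$. The function $\rho$ in the next lemma is a regularized distance. Semialgebraic regularized distances were constructed in [11]; we include a proof because we need the other two functions as well.

**Lemma 3.3** *Let $Z$ be closed, symmetric and definable with $\dim Z\le j<n$. Let $h$ be an even definable $C^1$ function on $\mathbb R^n$, let $K\ge2$, and let $\varepsilon\in(0,1)$ be rational. Then $Z$ is the disjoint union of finitely many sheets and a closed symmetric definable set $Z_1$ with $\dim Z_1<j$. Moreover, with $d:=d_Z$ and $d_1:=d_{Z_1}$, there are constants $C_0,c_0>0$ and even functions $\rho,\bar h,q$, all $Z$-regular of order $K$, such that:*

a) *The ratio $\rho/d$ lies between two positive constants, and $|h-\bar h|\lesssim d$.*

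b) *The function $q$ extends to a $C^1$ function on $\mathbb R^n$, and $\nabla^2q\succeq-O(d_1^{\varepsilon-1})I$ off $Z$.*

c) *Let $0<d(y)<c_0d_1(y)$. A point of $Z$ nearest to $y$ lies on a sheet $S$ for which*

$$
t\in U\quad\text{and}\quad\|\eta_S(y)\|<C_0d(y). \tag{4}
$$

*For every sheet satisfying (4) and every vertical unit vector $e$,*

$$
\langle\nabla^2q(y)e,e\rangle\ge\varepsilon(C_0d)^{\varepsilon-1}-O(d_1^{\varepsilon-1}).
$$

*Proof* At each point near which $Z$ is a $j$-dimensional $C^1$ manifold, some coordinate projection onto $\mathbb R^j$ has Jacobian at least $\binom nj^{-1/2}$ on the tangent space. Sort these points accordingly, and decompose each class into $C^1$ cells in the matching coordinates. The $j$-dimensional cells are disjoint sheets. The rest $Z_1$ of $Z$ is closed, has dimension less than $j$, and contains every $\operatorname{cl}S\setminus S$.

Apply Proposition 3.2 with $m=0$ to $D\zeta$ and to the gradient of $h_S(t):=h(t,\zeta(t))$. Move the points above the resulting small sets into $Z_1$. Then replace $Z_1$ by $Z_1\cup(-Z_1)$, shrinking the sheets accordingly. By (2) and (3),

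$$
\|D^l(\zeta,h_S)(t)\|\lesssim d_1(t,\zeta(t))^{1-l}\qquad(1\le l\le K). \tag{5}
$$

Fix $C_0>1+\max_S\sup\|D\zeta\|$.

By induction on $j$, there are $Z_1$-regular functions $\rho_1,\bar h_1$ satisfying a) for $Z_1$. If $Z_1=\emptyset$, constants will do. Scale $\rho_1$ so that $\rho_1\le d_1/4$. Let $\chi:[0,\infty)\to[0,1]$ be semialgebraic and $C^K$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Off $Z_1$, put $\chi_S:=\chi(\|\eta_S\|/\rho_1)$ if $t\in U$, and $\chi_S:=0$ otherwise.

Where $\chi_S\ne0$, we have $d\le\|\eta_S\|\le d_1/2$, and hence

$$
d_1(y)\le2d_1(t,\zeta(t))\le2C_0\,d_{\operatorname{bd}U}(t).
$$

So $\chi_S$ is $C^K$ off $Z_1$. By (5), for $\theta\in\{-1,1+\varepsilon\}$ and $0\le l\le K$,

$$
\|D^l(\chi_S\|\eta_S\|^\theta)\|\lesssim\|\eta_S\|^{\theta-l}\quad\text{on }\operatorname{supp}\chi_S\setminus Z. \tag{6}
$$

Define $\rho,\bar h,q$ by

$$
\frac1\rho=\frac1{\rho_1}+\sum_S\frac{\chi_S}{\|\eta_S\|},\qquad
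\frac{\bar h}\rho=\frac{\bar h_1}{\rho_1}+\sum_S\frac{\chi_S\,h_S}{\|\eta_S\|},\qquad
q=\sum_S\chi_S\|\eta_S\|^{1+\varepsilon}.
$$

Let $0<d(y)<c_0d_1(y)$ with $c_0$ small. A nearest point of $Z$ then has the form $(t^*,\zeta(t^*))$ on some sheet $S$, and (3) gives $d_{\operatorname{bd}U}(t^*)>d(y)$. Thus $[t,t^*]\subset U$, and (4) follows. For small $c_0$, condition (4) also implies $\chi_S=1$ near $y$.

a) In the case just considered, $\rho\le C_0d$. In the remaining case, $\rho\le\rho_1\le d/c_0$. Conversely, every summand of $1/\rho$ is at most a constant times $1/d$. The regularity of $\rho$ now follows from (6).

Fix $y^\circ\notin Z$, and subtract the constant $h(y^\circ)$ from $\bar h$, $\bar h_1$ and all $h_S$ in the second formula. At $y^\circ$ we have $|\bar h_1-h(y^\circ)|\lesssim d_1$ and $|h_S-h(y^\circ)|\lesssim\|\eta_S\|$. By (5) and (6), the $l$-th derivative of each summand at $y^\circ$ is $O(d^{-l})$ for $0\le l\le K$. Multiplying by $\rho$ proves the claims about $\bar h$.

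b), c) By (6), $q$ is $Z$-regular. It is $C^1$ off $Z_1$, with $|q|\lesssim d_1^{1+\varepsilon}$ and $\|\nabla q\|\lesssim d_1^\varepsilon$, so its extension by zero is $C^1$. The Hessian of $\|\eta\|^{1+\varepsilon}$ is at least $\varepsilon\|\eta\|^{\varepsilon-1}I$. Hence, in a unit direction $e$, the summand of $q$ belonging to $S$ has second derivative at least

$$
\varepsilon\chi_S\|\eta_S\|^{\varepsilon-1}\|D\eta_S\,e\|^2-O(d_1^{\varepsilon-1}).
$$

Since $\|D\eta_S\,e\|=1$ for vertical $e$, both Hessian bounds follow.

Finally, replace $\rho$ and $\bar h$ by their even parts and $q$ by twice its even part. All assertions persist, because $Z$ and $Z_1$ are symmetric and $h$ is even. □

## 4 Adapted Kernels

Fix a finite family $\mathcal F$ of definable functions in $\Gamma$ and a rational $\varepsilon\in(0,1)$. The members of $\mathcal F$ will be the conjugates of the functions to be smoothed. For $F\in\mathcal F$ and a definable $C^1$ function $h$, put

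$$
L(h):=\{(y,\ h(y),\ v+\lambda\nabla h(y),\ \lambda)\mid v\in\partial F(y),\ \lambda>0\}.
$$

This definable set is homeomorphic to $\operatorname{gph}\partial F\times(0,\infty)$, so it is a topological manifold of dimension $n+1$. For $F=f^*$ and $h=\omega^*$ it is, up to a sign and the order of coordinates, the graph of the gradient of $(x,\lambda)\mapsto(f\#\omega_\lambda)(x)$. Our aim is to make it a smooth submanifold.

We write its points as $p=(y,r,x,\lambda)$. For two of them, with subgradients $v$ and $v'$, convexity gives

$$
\langle v,y'-y\rangle\le F(y')-F(y)\le\langle v',y'-y\rangle,
$$

and $v$ depends continuously on $p$. Therefore, wherever $L(h)$ is a $C^2$ submanifold, we have $\mathrm d(F(y)+\lambda r)=\langle x,\mathrm dy\rangle+r\,\mathrm d\lambda$ on it, and hence

$$
\sum_i\mathrm dx_i\wedge\mathrm dy_i+\mathrm dr\wedge\mathrm d\lambda=0. \tag{7}
$$

For a closed set $Z$ and $y\notin Z$, put

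$$
\Lambda(p):=1+\|x\|+\lambda+\lambda^{-1},\qquad\Theta_Z(p):=d_Z(y)^{-\varepsilon}\Lambda(p).
$$

We measure tangent vectors at scale $\sigma>0$ by the norm

$$
|\dot p|_\sigma:=\frac{\|\dot y\|+|\dot r|}{\sigma}+\|\dot x\|+|\dot\lambda|,
$$

and use the same symbol for the induced norms of multilinear maps.

**Definition 4.1** Let $Z$ be closed, symmetric and definable. An even definable $C^1$ function $h:\mathbb R^n\to\mathbb R$ is *$(K,N)$-adapted off $Z$* if:

a) $\nabla^2h\succeq-O(d_Z^{-1-N\varepsilon})I$ off $Z$.

b) For every $F\in\mathcal F$ and every $p\in L(h)$ with $y\notin Z$, a neighborhood of $p$ in $L(h)$ is the image of a $C^K$ embedding $\Psi$ of an open subset of $\mathbb R^{n+1}$, with $\Psi(0)=p$ and

$$
|D^l\Psi(0)|_{d_Z(y)}\lesssim\Theta_Z(p)^N\quad(1\le l\le K),\qquad
\|e\|\lesssim\Theta_Z(p)^N\,|D\Psi(0)e|_{d_Z(y)}\quad(e\in\mathbb R^{n+1}).
$$

The next proposition carries the induction. It is essential that the exponent $\tilde N$, unlike the implied constants, depends neither on $\varepsilon$ nor on the sets and functions involved.

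**Proposition 4.2** *For $K\ge2$ and $N\in\mathbb N$ there is an integer $\tilde N=\tilde N(n,K,N)\ge N$ with the following property. Suppose that $\tilde N\varepsilon\le1/3$ and that $h$ is $(K,N)$-adapted off $Z$, where $\dim Z\le j$ and $0\le j<n$. Then some $\tilde h$ is $(K-1,\tilde N)$-adapted off a set $\tilde Z$ with $\dim\tilde Z<j$.*

*Proof* The letter $N'$ denotes exponents that depend only on $n,K,N$ and may change from line to line. We take $\tilde N$ to be the largest that occurs. We write $A\preccurlyeq B$ for $A\lesssim\Theta_Z^{N'}B$.

*Step 1: The new function.* Apply Lemma 3.3 with order $K+1$, and put $w:=\rho^{(N+1)\varepsilon}$. The function $h_0:=w(h-\bar h)$ satisfies $|h_0|\lesssim wd$ and $\|\nabla h_0\|\lesssim w$, so its extension by zero to $Z$ is $C^1$. Off $Z$, Definition 4.1 a) gives

$$
\nabla^2h_0=w\nabla^2h+O(w/d)\succeq-c_1(y)\,d^{\varepsilon-1}I,
$$

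with $c_1\ge0$ definable and locally bounded. By Lemma 2.1, choose an even definable $C^{K+1}$ function $M$ with $\varepsilon C_0^{\varepsilon-1}M\ge c_1+2$. Set

$$
\tilde h:=h_0+Mq,\qquad\tilde L:=L(\tilde h).
$$

By Lemma 3.3 b), $\nabla^2\tilde h\succeq-O(d^{\varepsilon-1})I$ off $Z$. In the situation of Lemma 3.3 c), vertical unit vectors $e$ satisfy

$$
\langle\nabla^2\tilde h(y)e,e\rangle\ge2d^{\varepsilon-1}-O(d_1^{\varepsilon-1}). \tag{8}
$$

Off $Z$ we have $\tilde h(y)=\Phi(y,h(y))$, where $\Phi(y,r):=w(y)(r-\bar h(y))+M(y)q(y)$. Over $\mathbb R^n\setminus Z$, the set $\tilde L$ is therefore the image of $L(h)$ under the $C^K$ diffeomorphism

$$
\Xi(y,r,x,\lambda):=\Big(y,\ \Phi(y,r),\ x+\frac{\lambda}{w(y)}\nabla_y\Phi(y,r),\ \frac{\lambda}{w(y)}\Big).
$$

At $r=h(y)$ we have $\|D^l\Phi\|\lesssim d^{1-l}$ and $\|D^lw\|\lesssim wd^{-l}$ for $1\le l\le K+1$. Also $1/w\lesssim\Theta_Z^{N+1}$. Hence, in the norm $|\cdot|_d$, the first $K$ derivatives of $\Xi$ at $p\in L(h)$ are $\preccurlyeq1$. So is the inverse of $D\Xi(p)$: in the order $(y,r,\lambda,x)$, this derivative is block triangular with diagonal $I,w,1/w,I$. Moreover, $\Theta_Z(p)\lesssim\Theta_Z(\Xi(p))^{N+2}$. We conclude that

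$$
\tilde h\text{ is }(K,N')\text{-adapted off }Z. \tag{9}
$$

From now on, $p=(y,r,x,\lambda)$ denotes a point of $\tilde L$.

*Step 2: The new exceptional set.* Fix a sheet $S$. Split $y=(t,z)$ and $x=(\tau,\xi)$ accordingly, and put $s:=(\xi,\lambda)$. For $t\in U$ define

$$
r_S(t):=\tilde h(t,\zeta(t)),\qquad F_S(t):=F(t,\zeta(t)),\qquad u(y):=\big(\zeta(t)-z,\ \tilde h(y)-r_S(t)\big).
$$

For each $F\in\mathcal F$, apply Proposition 3.2 to the following sets and to the components of the listed maps:

- the set $U$, with $D\zeta$ and $\nabla r_S$;
- the set $U_F$ of points near which $F_S$ is finite and $C^1$, with $\nabla F_S$;
- $E_0:=\{p\in\tilde L\mid y\in S\}$;
- $E_1:=\{y\notin Z\mid t\in U,\ \tilde h\text{ is }C^2\text{ near }y\}$, with $\nabla\tilde h$, $\|u\|^{-\varepsilon}$ and $u/\|u\|$;
- $E_2:=\{p\in\tilde L\mid y\notin Z,\ t\in U\}$, with $x$, $\lambda$, $\|u\|^{-\varepsilon}$ and $u/\|u\|$;
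- the set $E_3$ of points of $E_2$ at which $(t,s)$ are local $C^K$ coordinates on $\tilde L$, with $x$, $\lambda$, $\|u\|^{-\varepsilon}$ and $\partial_s^\beta u/\|u\|$ for $|\beta|\le K$.

Let $Y_S$ be a small set containing all the resulting small sets, as well as $\operatorname{bd}U$ and each $\operatorname{dom}F_S\setminus U_F$. Let $\tilde Z$ consist of $Z_1$, the points of each sheet $S$ above $Y_S$, and their negatives. It is closed, symmetric and definable, has dimension less than $j$, and lies in $Z$. With $\tilde d:=d_{\tilde Z}$ we have $d\le\tilde d\le d_1$.

To verify Definition 4.1, restrict $y$ to an arbitrary bounded open set. Let $c\in(0,c_0)$ be small, depending on that set. Where $d\ge c\tilde d$, the required estimates follow from (9).

Call $y$ *close to $S$* if $0<d(y)<c\tilde d(y)$ and (4) holds. This is an open condition. By Lemma 3.3 c), it remains to treat points close to a sheet $S$ and points of $S\setminus\tilde Z$. At both kinds of points, (3) gives $\tilde d(y)\lesssim d_{Y_S}(t)$ if $c$ is small. In particular,

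$$
\|D^l(\zeta,r_S)(t)\|\lesssim\tilde d^{\,1-l}\qquad(1\le l\le K+1). \tag{10}
$$

At points close to $S$ we have $d\le\|u\|\lesssim d$. For small $c$, inequality (8) gives there

$$
\langle\nabla^2\tilde h(y)e,e\rangle\ge d^{\varepsilon-1}\|e\|^2\qquad(e\text{ vertical}). \tag{11}
$$

We record two further facts for such points. Let $\gamma$ be the section provided by Proposition 3.2 in $E_1$, $E_2$ or $E_3$. Let $b$ be a map such that $b/\|u\|$ occurs in the corresponding list and $\|b\|\preccurlyeq d$ at the point in question. Writing $b=(b/\|u\|)\,(\|u\|^{-\varepsilon})^{-1/\varepsilon}$ and using (2), we get

$$
\|D^l(b\circ\gamma)(t)\|\preccurlyeq d\,\tilde d^{-l}\qquad(0\le l\le K). \tag{12}
$$

For $E_1$, read $\Theta_Z$ as $d^{-\varepsilon}$. The power $-1/\varepsilon$ affects only the constant, because $D^l(a^{-1/\varepsilon})$ is $a^{-1/\varepsilon}$ times a polynomial of degree at most $l$ in the quotients $D^ia/a$. Secondly, since $d\le\tilde d$ and $N'\varepsilon\le1$,

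$$
d\,\Theta_Z^{N'}\le\tilde d\,\Theta_{\tilde Z}^{N'}. \tag{13}
$$

*Step 3: The Hessian bound.* Let $y\in E_1$ be close to $S$, and let $\gamma$ be its section. By (10), (12) with $b=u$, and (13), we have $\|D\gamma\|\lesssim\tilde d^{-N'\varepsilon}$. By (2), $\|\nabla^2\tilde h(y)\,D\gamma\|\lesssim\tilde d^{-1}$.

A unit vector can be written as $e=D\gamma\,e'+e''$, where $\|e'\|\le1$ and $e''$ is vertical with $\|e''\|\lesssim\tilde d^{-N'\varepsilon}$. By (11),

$$
\langle\nabla^2\tilde h\,e,e\rangle\ge\langle\nabla^2\tilde h\,D\gamma\,e',\ D\gamma\,e'+2e''\rangle\ge-O(\tilde d^{-1-N'\varepsilon}).
$$

At points of $S\setminus\tilde Z$ near which $\tilde h$ is $C^2$, the bound follows by continuity. This proves Definition 4.1 a) for $\tilde h$ and $\tilde Z$.

*Step 4: Coordinates near a sheet.* Let $p\in\tilde L$ with $y$ close to $S$. We claim that every tangent vector $\dot p$ of $\tilde L$ at $p$ satisfies

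$$
|\dot p|_d\preccurlyeq\|\dot t\|/d+\|\dot s\|. \tag{14}
$$

Differentiate the section of $E_2$ through $p$. By (2), (10) and (12), each unit vector $e\in\mathbb R^j$ gives a tangent vector $\dot p_e$ with $\dot t_e=d\cdot e$ and $|\dot p_e|_d\preccurlyeq1$. After subtracting a multiple of such a vector, we may assume $\dot t=0$ in (14).

Since $t$ is a submersion at $p$, the vector $\dot p$ is then tangent to a curve in $\tilde L$ on which $t$ is constant. For $p'$ on this curve near $p$, the monotonicity of $\partial F$ and (11) yield

$$
\langle\xi'-\xi,z'-z\rangle\ge\tfrac12\lambda d^{\varepsilon-1}\|z'-z\|^2-O(|\lambda'-\lambda|\,\|z'-z\|).
$$

Hence $|\dot r|\lesssim\|\dot z\|\preccurlyeq d\|\dot s\|$. Evaluating (7) on $\dot p$ and $\dot p_e$ gives

$$
d\cdot\langle\dot\tau,e\rangle=\langle\dot\xi_e,\dot z\rangle-\langle\dot\xi,\dot z_e\rangle+\dot r_e\dot\lambda-\dot r\dot\lambda_e .
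$$

Thus $\|\dot\tau\|\preccurlyeq\|\dot s\|$, which proves (14).

It follows that $p\in E_3$. Compose the parametrization in (9) with the map $(t/d,s)$, where $d$ is frozen at $p$. By (9) and (14), the derivatives of this composition and the inverse of its first derivative are $\preccurlyeq1$. The formulas for the derivatives of an inverse map then give, in the coordinates $(t,s)$,

$$
\|\partial_s^\beta u\|\preccurlyeq d\qquad(|\beta|\le K). \tag{15}
$$

*Step 5: Derivatives along a sheet.* Keep $p$ as in Step 4, and write the section of $E_3$ through $p$ as $t\mapsto(t,s(t))$. By (2),

$$
\|D^ls(t)\|+\|D^l[\tau(t,s(t))]\|\lesssim\Lambda^{2K+1}\tilde d^{-l}\qquad(1\le l\le K). \tag{16}
$$

By (15), estimate (12) applies to every $b=\partial_s^\beta u$.

Let $|\alpha|+|\beta|\le K$. By the chain rule, $\partial^\alpha[\partial_s^\beta u(t,s(t))]$ equals $\partial_t^\alpha\partial_s^\beta u$ plus further terms. Each of these is a derivative $\partial_t^{\alpha'}\partial_s^{\beta'}u$ with $|\alpha'|<|\alpha|$, $|\beta'|>|\beta|$ and $|\alpha'|+|\beta'|\le K$, multiplied by derivatives of $s(\cdot)$ of total order $|\alpha|-|\alpha'|$. Induction on $|\alpha|$ therefore gives

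$$
\|\partial_t^\alpha\partial_s^\beta u\|\preccurlyeq d\,\tilde d^{-|\alpha|}\qquad(|\alpha|+|\beta|\le K). \tag{17}
$$

Together with (10) and (13), this shows

$$
\|\partial_t^\alpha\partial_s^\beta(z,r)\|\lesssim\Theta_{\tilde Z}^{N'}\,\tilde d^{\,1-|\alpha|}\qquad(1\le|\alpha|+|\beta|\le K). \tag{18}
$$

In the coordinates $(t,s)$, identity (7) gives $\partial\tau_i/\partial\xi_m=-\partial z_m/\partial t_i$ and $\partial\tau_i/\partial\lambda=\partial r/\partial t_i$. For $\beta\ne0$, estimate (18) thus implies

$$
\|\partial_t^\alpha\partial_s^\beta\tau\|\lesssim\Theta_{\tilde Z}^{N'}\,\tilde d^{-|\alpha|}\qquad(1\le|\alpha|+|\beta|\le K). \tag{19}
$$

For $\beta=0$, apply the same chain rule to $\tau(t,s(t))$. All further terms contain an $s$-derivative of $\tau$, so (19) follows from (16) and the case just proved.

By (18) and (19), the parametrization of $\tilde L$ by $(t/\tilde d,s)$, centered at $p$ and with $\tilde d$ frozen, satisfies Definition 4.1 b) relative to $\tilde Z$.

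*Step 6: Points on a sheet.* Let $p_0\in\tilde L$ with $y_0\in S\setminus\tilde Z$. Near $t_0$, the function $F_S$ is finite and $C^{K+1}$. All points near $y_0$ lie on $S$ or are close to $S$. By (11), $\tilde h(t,\cdot)$ is therefore strongly convex on a ball $B$ around $z_0$, for all $t$ near $t_0$. Put

$$
W_S(t,s):=F_S(t)+\lambda r_S(t)-\langle\xi,\zeta(t)\rangle .
$$

If $p\in\tilde L$ and $y\in S$ is near $y_0$, then restricting the subgradient inequality to $S$ gives

$$
\tau=\nabla_tW_S(t,s). \tag{20}
$$

The map $p\mapsto(t,s)$ is injective near $p_0$. Indeed, two points with the same $(t,s)$ have the same $z$ by strong convexity. If $y\in S$, they coincide by (20). If $y\notin S$, the segment between them lies in $\tilde L$ because $\partial F(y)$ is convex, and (14) forces it to be a point.

By invariance of domain, $\tilde L$ is near $p_0$ the graph of a continuous map $(t,s)\mapsto(z,r,\tau)$ on an open set. Regard $u$ as a function of $(t,s)$. It is $C^K$ on $\{u\ne0\}$. There, (17) and $N'\varepsilon\le1/3$ give, locally,

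$$
\|D^lu\|\le C\|u\|^{2/3}\qquad(1\le l\le K).
$$

The case $l=1$ shows that $\|u\|^{1/3}$ is locally Lipschitz. Hence $u$ and its first $K$ derivatives are bounded by a multiple of the squared distance to $\{u=0\}$. It follows that $u$ is $C^K$ and that its derivatives vanish on $\{u=0\}$. In particular, $z$ and $r$ are $C^K$.

It remains to treat $\tau$. Let

$$
W(t,s):=\min_{z'\in B}\{F(t,z')+\lambda\tilde h(t,z')-\langle\xi,z'\rangle\}.
$$

The minimum is attained at $z(t,s)$. The concave function $W(t,\cdot)$ has the continuous supergradient $(-z,r)$, so $\nabla_s(W-W_S)=u$.

A section of $E_0$ through $p_0$ provides a $C^K$ map $\bar s(t)$ with $\bar s(t_0)=s_0$ and $(W-W_S)(t,\bar s(t))=0$. Therefore

$$
(W-W_S)(t,s)=\int_0^1\big\langle u\big(t,\bar s(t)+\theta(s-\bar s(t))\big),\ s-\bar s(t)\big\rangle\,\mathrm d\theta .
$$

Thus $W$ is $C^K$, and its derivatives up to order $K$ at $(t_0,s_0)$ are those of $W_S$. The subgradient inequality at $(t,z(t,s))$, tested at $(t',z(t',s))$, gives

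$$
W(t',s)\ge W(t,s)+\langle\tau,t'-t\rangle+o(\|t'-t\|).
$$

Hence $\tau=\nabla_tW$ is $C^{K-1}$.

We have shown that $\tilde L$ is a $C^{K-1}$ graph near $p_0$. Up to order $K-1$, the derivatives of $(z,r,\tau)$ at $p_0$ are those of $(\zeta,r_S,\nabla_tW_S)$. By (20), $\|\nabla F_S(t_0)\|\lesssim\Lambda(p_0)$. Now (2), applied to $\nabla F_S$, and (10) yield (18) and (19) at $p_0$ up to order $K-1$. This completes the proof. □

We can now prove the main result.

**Theorem 4.3** *Let $f_1,\dots,f_m\in\Gamma$ be definable, and let $k\ge1$ be an integer. Then there is a definable kernel $\omega$ that is even, strictly convex and $C^k$, has Lipschitz gradient and satisfies $\omega(0)=0$, such that for every $f\in\{f_1,\dots,f_m\}$:*

a) *The function $g(x,\lambda):=(f\#\omega_\lambda)(x)$ is $C^k$ on $\mathbb R^n\times(0,\infty)$, and $\partial_\lambda g=-\omega^*(\nabla_xg)$.*

b) *As $\lambda\downarrow0$, the functions $f\#\omega_\lambda$ increase and epi-converge to $f$, and $\operatorname{gph}\nabla(f\#\omega_\lambda)\to\operatorname{gph}\partial f$.*

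c) *If $f$ is finite-valued, then for $x$ in a bounded set and $0<\lambda\le1$, the derivatives of $g$ up to order $k$ are bounded by a constant times $\lambda^{-N}$, where $N$ depends only on $n$ and $k$.*

*Proof* Put $\mathcal F:=\{0,f_1^*,\dots,f_m^*\}$ and $K:=k+n$. Define

$$
N_0:=2K+1,\qquad N_{i+1}:=\tilde N(n,K-i,N_i)\quad(0\le i<n),
$$

and choose a rational $\varepsilon>0$ with $N_n\varepsilon\le1/3$.

Apply Proposition 3.2, without fiber variables, to the gradients of the members of $\mathcal F$. This gives a symmetric small set $Z\subset\mathbb R^n$ off which each $F\in\mathcal F$ is locally either identically $+\infty$, or $C^{K+1}$ with

$$
\|D^l\nabla F\|\lesssim(1+\|\nabla F\|)^{2K+1}d_Z^{-l}\qquad(1\le l\le K).
$$

Parametrizing $L(0)$ by $(y/d_Z,\lambda)$, with $d_Z$ frozen, shows that the zero function is $(K,N_0)$-adapted off $Z$. Applying Proposition 4.2 for $j=n-1,\dots,0$ produces a function $h$ that is $(k,N_n)$-adapted off the empty set.

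By Definition 4.1 a) and Lemma 2.1, there is an even definable $C^{k+1}$ function $Q$ such that $\kappa:=h+Q$ vanishes at $0$ and $\kappa-\frac12\|\cdot\|^2$ is convex. Set $\omega:=\kappa^*$. Since $\kappa$ is finite, even, $C^1$ and strongly convex, $\omega$ is an even, strictly convex kernel with Lipschitz gradient and $\omega(0)=0$. It is definable.

a) Let $F=f^*$. The set $L(\kappa)$ is the image of $L(h)$ under the $C^k$ diffeomorphism

$$
(y,r,x,\lambda)\mapsto(y,\ r+Q(y),\ x+\lambda\nabla Q(y),\ \lambda).
$$

It is therefore a $C^k$ submanifold, and it satisfies the estimates of Definition 4.1 b) with $Z=\emptyset$ and an exponent depending only on $n$ and $k$.

By (1),

$$
g(x,\lambda)=\max_y\{\langle x,y\rangle-F(y)-\lambda\kappa(y)\}.
$$

The maximizer $y(x,\lambda)$ is unique, and strong monotonicity gives

$$
\lambda\|y'-y\|\le\|x'-x\|+|\lambda'-\lambda|\,\|\nabla\kappa(y')\|, \tag{21}
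$$

where $y=y(x,\lambda)$ and $y'=y(x',\lambda')$. So $L(\kappa)$ is the graph of the locally Lipschitz map $(x,\lambda)\mapsto(y,\kappa(y))$. The projection onto $(x,\lambda)$ is consequently injective on each tangent space. By the inverse function theorem, this map is $C^k$. Finally, $(y,-\kappa(y))$ is a continuous selection of subgradients of the convex function $g$, hence its gradient. This proves a).

The same argument for $F=0$, that is, for $f=\delta_{\{0\}}$, shows that $\omega$ is $C^k$.

b) This holds for every kernel with $\omega(0)\le0$, by [6, Theorem 3.10 d) and g)].

c) For $\lambda\le1$, the convex functions $g(\cdot,\lambda)$ lie between $g(\cdot,1)$ and $f$. Hence they and their gradients $y$ are uniformly bounded on bounded sets. There, $\Lambda\lesssim1/\lambda$. The claim follows from the estimates for $L(\kappa)$, inequality (21), and the formulas for the derivatives of an inverse map. □

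## 5 Limitations

Three features of Theorem 4.3 are unavoidable already in one variable.

**Proposition 5.1** *Let $n=1$.*

a) *There is a convex Lipschitz function $f$ with Lipschitz derivative such that $f\#\omega_\lambda$ is not $C^2$ for any kernel $\omega$ and any $\lambda>0$.*

b) *No kernel makes $(a|\cdot|)\#\omega$ of class $C^2$ for all $a>0$.*

c) *No semialgebraic kernel makes $|\cdot|\#\omega$ of class $C^\infty$.*

*Proof* a) Let $(a_i)_{i\ge1}$ be dense in $(0,1)$, and define $f$ by

$$
f^*(y)=\delta_{[0,1]}(y)+\tfrac12y^2+\sum_i2^{-i}|y-a_i|.
$$

By (1), the derivative of $g:=f\#\omega_\lambda$ has range $[0,1]$. It takes the value $a_i$ exactly on the nondegenerate interval $\partial f^*(a_i)+\lambda\partial\omega^*(a_i)$. Thus $g'$ is not strictly increasing on any interval. If $g$ were $C^2$, this would force $g''\equiv0$, a contradiction.

b) By (1), the derivative of $(a|\cdot|)\#\omega$ is the projection of $\omega'$ onto $[-a,a]$. If all these functions are $C^1$, then $\omega$ is $C^2$. By supercoercivity there is a point $x_0$ with $\omega'(x_0)>0$ and $\omega''(x_0)>0$. For $a=\omega'(x_0)$, the projected function has a kink at $x_0$.

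c) The function $|\cdot|\#\omega$ is semialgebraic, and it is affine with slope $\pm1$ near $\pm\infty$. It is therefore not analytic. But semialgebraic $C^\infty$ functions are analytic [4, Proposition 8.1.8]. □

## 6 Application to Distance Functions and Convex-Composite Functions

The counterexample in [6, Example 3.13] is half the squared Euclidean distance to a convex set. For definable sets, the failure of smoothness outside the set can be removed by changing the norm.

**Corollary 6.1** *Let $X\subset\mathbb R^n$ be nonempty, closed, convex and definable, and let $k\ge1$ be an integer. There is a definable strictly convex norm, $C^k$ off the origin, in which the distance to $X$ is $C^k$ on $\mathbb R^n\setminus X$. If $B$ is its unit ball, then $X+\lambda B$ has $C^k$ boundary for every $\lambda>0$. In particular, every semialgebraic convex body is a Minkowski summand of a semialgebraic convex body with $C^k$ boundary.*

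*Proof* Apply Theorem 4.3 to $\delta_X$ and $\delta_{\{0\}}$. Then $B:=\{\omega\le1\}$ is a symmetric strictly convex body with $0$ in its interior. With $g$ as in that theorem for $f=\delta_X$,

$$
x\in X+\lambda B\iff g(x,\lambda)\le\lambda .
$$

Since $\omega^*\ge0$, we have $\partial_\lambda(g-\lambda)\le-1$. For $x\notin X$, the distance to $X$ is thus the unique root of $g(x,\lambda)=\lambda$, and it is $C^k$ by the implicit function theorem. The same argument for $\{0\}$ shows that the norm is $C^k$ off the origin. The distance is convex and not minimal outside $X$, so its gradient does not vanish there. Hence its positive level sets are $C^k$ hypersurfaces. □

For composite functions, only the outer function needs to be definable.

**Corollary 6.2** *Let $f\in\Gamma$ be definable and let $k\ge2$ be an integer. There is a kernel $\omega$ such that, for every $C^k$ map $G:\mathbb R^p\to\mathbb R^n$, the functions $\phi_\lambda:=(f\#\omega_\lambda)\circ G$ have the following properties:*

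a) *They are $C^k$ jointly in $(x,\lambda)$, and they increase and epi-converge to $\phi:=f\circ G$ as $\lambda\downarrow0$.*

b) *If $\bar x\in\operatorname{dom}\phi$ satisfies the basic constraint qualification $N_{\operatorname{dom}f}(G(\bar x))\cap\ker G'(\bar x)^T=\{0\}$, then*

$$
\operatorname*{Lim\,sup}_{x\to\bar x,\ \lambda\downarrow0}\nabla\phi_\lambda(x)=\partial\phi(\bar x),
$$

*where $\partial\phi$ is the limiting subdifferential.*

*Proof* Smoothness follows from Theorem 4.3 a). The remaining assertions hold for every kernel with $\omega(0)\le0$, by [6, Theorem 5.3]. □

## 7 Final Remarks

For definable convex functions, infimal convolution reaches every finite order of smoothness while keeping its dual formula, monotone epi-convergence and gradient consistency. The price is that the kernel depends on the function, and Proposition 5.1 shows that it must.

Three questions remain open. First, we do not know whether every semialgebraic $f\in\Gamma$ has a kernel giving class $C^\infty$. Such a kernel cannot in general be semialgebraic, and our exceptional sets depend on $k$. Second, we have not tried to optimize the exponent in Theorem 4.3 c); scaling suggests the order $\lambda^{1-l}$ for the $l$-th derivative. Third, our construction proves existence and gives no bound on the cost of evaluating the kernel. Explicit adapted kernels for the outer functions used in practice would be of interest for higher-order smoothing methods.
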